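# The Query Cost of Egalitarian Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The egalitarian rules MaxEq and MaxHam select collective judgments that minimise, respectively, the gap between the best off and the worst off agent and the dissatisfaction of the worst off agent. Outcome determination for MaxEq is known to be $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log,wit}]$-complete, by a reduction that uses logical dependencies between issues. We show that completeness holds for logically independent issues, and that it survives an additive error of $n^{1/2-\delta}$ for every fixed $\delta>0$, where $n$ is the number of agents. We also determine how many oracle queries are needed. For $m$ independent issues, let $\tau=\sqrt n$ if $n\le m$ and $\tau=\sqrt{m\log(2n/m)}$ otherwise. For both rules, $q$ witness queries suffice to reach additive error $O(\tau/2^q)$ in polynomial time. If $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$ and $n,m$ are polynomially related, this is optimal up to a constant factor all the way down to exact outcomes, which take $\log\tau\pm O(1)$ queries. Under the same complexity assumption, arbitrary agendas take $\log m\pm O(1)$ queries.

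## 1 Introduction

In judgment aggregation, a group must settle several yes/no issues on which its members disagree. Egalitarian rules do so by attending to how dissatisfaction is distributed. The MaxHam rule minimises the largest Hamming distance between an agent and the outcome. The MaxEq rule, introduced by Botan, de Haan, Slavkovik and Terzopoulou [2], minimises the difference between the largest and the smallest distance.

For example, consider a residents' association deciding on a long list of unrelated house rules. Every combination of decisions is consistent, and the residents would accept an outcome that is only nearly as equitable as possible. They can afford a few calls to a SAT solver. Does the absence of logical constraints help them, and how much equity does each call buy?

The main complexity theorem of Botan et al. [2, Theorem 3] states that finding a MaxEq outcome is complete for $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log,wit}]$, the class of search problems solvable with logarithmically many such calls. This does not answer the residents' questions: it concerns exact outcomes, it leaves the number of calls at $O(\log m)$ for $m$ issues, and its proof builds logical dependencies into the agenda. For independent issues, the same paper shows NP-hardness. For MaxHam, a decision version of exact outcome determination is $\Theta_2^p$-complete [9], also for independent issues [8].

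We strengthen the theorem of Botan et al. in three ways. We remove the dependencies, we allow a polynomially large additive error, and we determine the number of queries up to an additive constant at every level of accuracy. The lower bound on queries assumes $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, which holds unless the Polynomial Hierarchy collapses [18], and polynomially related numbers of agents and issues. All results cover MaxHam too. For that rule, the contribution is the hardness of approximation at this level and the count of queries.

Measuring optimisation problems by NP queries goes back to Krentel [13]. Chang, Gasarch and Lund [4] proved trade-offs between queries and multiplicative accuracy for problems such as clique size, and Chang [3] related such questions to the Boolean hierarchy. Our other source is discrepancy theory. The upper bound combines known rounding methods [14, 15, 17] with binary search. The closest lower bound is that of Charikar, Newman and Nikolov [5], who used Hadamard matrices to show that discrepancy $0$ is NP-hard to distinguish from discrepancy $\Omega(\sqrt n)$ for $O(n)$ sets on $n$ elements. This corresponds to making no queries, and we borrow their amplification idea. Our main task is to divide a single gap of this kind into any number of equally spaced levels, down to constant spacing, so that the optimal level counts the unsatisfiable formulas in a given list.

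Section 2 fixes the model. Section 3 presents the results and derives them from one reduction, which is given in full in the Appendix. Section 4 concludes.

## 2 Basic Model

An *agenda* $\Phi$ consists of $m$ propositional formulas, called *issues*. We write a *judgment* as a vector in $\{-1,+1\}^m$, where $+1$ means acceptance. The set of logically consistent judgments is $\mathcal J(\Phi)$, and the issues are *independent* if $\mathcal J(\Phi)=\{-1,+1\}^m$. A *profile* is a tuple $(J_1,\dots,J_n)\in\mathcal J(\Phi)^n$. The Hamming distance is $H(J,J')=(m-J\cdot J')/2$.

MaxHam and MaxEq return the judgments $J\in\mathcal J(\Phi)$ that minimise, respectively, the *costs*
$$\max_i H(J_i,J)\qquad\text{and}\qquad\max_{i,j}\big(H(J_i,J)-H(J_j,J)\big).$$
The *error* of $J\in\mathcal J(\Phi)$ is its cost minus the minimum cost. *Outcome determination* asks for a judgment of error $0$. Logarithms are to base 2, and we put
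$$\mu=\min\{n,m\},\qquad \tau=\tau(n,m)=\sqrt{\mu\log(2n/\mu)}.$$

A *witness query* submits a propositional formula. It receives "no" if the formula is unsatisfiable, and otherwise "yes" together with a satisfying assignment. Algorithms are deterministic and must be correct whichever assignments they receive. The class $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log,wit}]$ contains the search problems solvable in polynomial time with logarithmically many witness queries. We count "no solution" as an answer, so that search problems are total. A *Levin reduction* maps an instance $x$ to an instance $x'$, and maps $x$ together with any solution of $x'$ to a solution of $x$, both in polynomial time.

Finally, a *polynomial size sequence* is a sequence $(n_t,m_t)_{t\ge2}$ with $t\le n_t,m_t\le t^d$ for some constant $d$.

## 3 Computational Results

We first treat independent issues, and then measure what logical dependencies add.

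### 3.1 Independent Issues

Our main result says that each query halves the attainable error, and that nothing better is possible.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for both MaxEq and MaxHam on independent issues.*

*(a) Given a profile and $q\ge0$, a judgment of error at most $C\tau/2^q$ can be found in polynomial time with at most $q$ witness queries.*

*(b) Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. Let $(n_t,m_t)$ be a polynomial size sequence, and let $q_t\ge0$ be integers with $2^{q_t}\le c\,\tau(n_t,m_t)$ for all large $t$. No polynomial-time algorithm guarantees error at most $c\,\tau(n_t,m_t)/2^{q_t}$ with at most $q_t$ witness queries for all large $t$ and all profiles with $n_t$ agents and $m_t$ issues.*

Errors are integers. Taking $q=\lfloor\log(C\tau)\rfloor+1$ in (a) and $q=\lfloor\log(c\tau)\rfloor$ in (b) therefore settles the exact problem.

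**Corollary 1.** *For either rule on independent issues, outcome determination is possible in polynomial time with $\log\tau+O(1)$ witness queries. If $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, this is optimal up to an additive constant along every polynomial size sequence.*

For $n\le m$, the number of queries is thus $\frac12\log n\pm O(1)$. Our second theorem needs no complexity assumption.

**Theorem 2.** *For both MaxEq and MaxHam on independent issues, outcome determination is $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log,wit}]$-complete under Levin reductions. So is finding a judgment of error at most $\tau^{1-\delta}$, for every fixed $\delta\in(0,1]$. Hardness holds already for $n=m$, where $\tau=\sqrt n$.*

A rule with the equity or maximin property of [2] returns only MaxEq or MaxHam outcomes, respectively. The lower bounds therefore apply to every such rule.

Both theorems rest on the following reduction.

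**Proposition 1.** *There are a constant $c>0$ and a polynomial $p$ with the following property. Suppose we are given formulas $\psi_1,\dots,\psi_K$ of length at most $s$, and numbers $n,m$ in unary, such that*
$$\min\{n,m\}\ge p(s)\log(2n)\qquad\text{and}\qquad 1\le K\le c\,\tau(n,m).$$
*Then we can construct in polynomial time a profile with $n$ agents and $m$ independent issues, such that any judgment of error at most $c\tau/K$, under either rule, yields in polynomial time a satisfying assignment for every satisfiable $\psi_k$.*

*Proof (sketch; the full proof is in Appendix A.2).* We express the formulas by linear equations, with a switch for each formula that excuses it from being satisfied. One group of agents charges $\Theta(\tau/K)$ for each switch that is on. A second group charges $\Omega(\eta\tau)$ when a fraction $\eta$ of the equations is violated. A block of shared issues makes the two charges add up. Turning off $j$ switches without revealing satisfying assignments violates an $\Omega(j/K)$ fraction of the equations, which costs at least as much as it saves. ∎

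To use the proposition, we need to describe oracle computations by NP certificates. Fix an algorithm with a time bound and a bound of $q$ queries. A *trial run* is a run in which every "yes" comes with a valid assignment, but a "no" may be false. It is cut off if it would exceed either bound. Its *score* is its sequence of answers (yes $=1$), padded on the right with zeros to $q$ bits and read as a binary number. Trial runs can be checked in polynomial time.

**Observation 1.** *On any input, a trial run of maximum score is a genuine run.*

Indeed, if it contained a false "no", we could correct the first one and answer "no" from then on, which would raise the score.

The next lemma is an application of Kadin's easy/hard argument [12].

**Lemma 1.** *Suppose that an algorithm with running time and advice polynomial in $s$ (the advice depending only on $s$) does the following for all large $s$. For some $q=q(s)$ with $K=2^q\le s^{O(1)}$, it decides which of $K$ given formulas of length at most $s$ are satisfiable, using at most $q$ witness queries. Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

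*Proof.* Fix $s$, and consider only formulas of length at most $s$. For a tuple $\pi$ of at most $K$ formulas, let $S(\pi)\in\{0,\dots,K-1\}$ be the largest score of a trial run on any $K$-tuple beginning with $\pi$. Extending $\pi$ cannot increase $S(\pi)$.

There is a tuple $\pi$ of length less than $K$ such that $S(\pi,\psi)=S(\pi)$ for every unsatisfiable $\psi$. Otherwise we could extend the empty tuple $K$ times and decrease $S$ each time, which is impossible.

Take $\pi$, $S(\pi)$, $q$ and the algorithm's advice as advice. Accept $\psi$ if, on some $K$-tuple beginning with $(\pi,\psi)$, some trial run of score $S(\pi)$ declares $\psi$ unsatisfiable. This is an NP condition. Every trial run of score $S(\pi)$ on such a tuple has maximum score, so it is genuine and its verdict is correct. By the choice of $\pi$, such a run exists whenever $\psi$ is unsatisfiable. Hence unsatisfiability is in $\mathsf{NP/poly}$. ∎

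*Proof of Theorem 1.* For (a), we use the constructive form of Spencer's theorem [17] given in [14, Lemma 11]. Given $a\ge b$ subsets of a $b$-element set, it finds in deterministic polynomial time a $\pm1$ colouring whose sum on each subset has absolute value $O(\sqrt{b\log(2a/b)})$.

Extend $H(J_i,y)=(m-J_i\cdot y)/2$ to $y\in[-1,1]^m$. Both costs are maxima of affine functions, so linear programming gives a fractional minimiser $y^*$. Its cost is a lower bound on the minimum cost of a judgment. Compute a vertex $y$ of
$$\{y\in[-1,1]^m : J_i\cdot y=J_i\cdot y^*\text{ for all }i\}.$$
It has the same cost, and at most $\mu$ coordinates outside $\{-1,+1\}$.

We round $x=(y+\mathbf 1)/2$ bit by bit, as in [15]. First round each coordinate down to a multiple of $2^{-b}$, where $b=\lceil\log\mu\rceil$. This changes each $J_i\cdot x$ by at most 1. Then, for $k=b,\dots,1$, let $U$ be the set of coordinates at which $2^kx$ is odd. Colour $U$ with respect to the $2n$ subsets on which some given agent accepts, or rejects, and add $2^{-k}$ times the colouring to $x$. Now $x$ lies in $[0,1]^m$ and consists of multiples of $2^{-(k-1)}$. Since $|U|\le\mu$ and $u\log(4n/u)$ increases for $0<u\le n$, this step changes each $J_i\cdot x$ by $O(2^{-k}\tau)$.

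In total, every distance changes by $O(\tau)$. So we have a judgment and a lower bound on the optimum that is within $C\tau$ of its cost. Each query asks for a judgment whose cost is at most the midpoint of these two values. A "yes" improves the judgment and a "no" improves the bound. Either answer at least halves the gap, and we stop early if the gap falls below 1.

For (b), take $c$ and $p$ from Proposition 1, and suppose that such an algorithm exists. Given $s$, choose $t\ge s$ polynomial in $s$ with $t\ge p(s)\log(2t^d)$, and take $(n_t,m_t,q_t)$ as advice. Given $K=2^{q_t}$ formulas, build the profile of Proposition 1, run the algorithm, and check the decoded assignments. This decides which formulas are satisfiable with $q_t$ queries, so Lemma 1 gives $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. ∎

*Proof of Theorem 2.* Membership follows from Corollary 1. For hardness, take a polynomial-time algorithm that solves some search problem with $q=O(\log|x|)$ witness queries on input $x$. For each of the $K=2^q$ possible scores, the Cook–Levin construction gives a formula whose satisfying assignments encode the trial runs on $x$ with that score. Let $s$ bound the lengths of these formulas.

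Choose $n=m$ polynomial in $|x|$ such that $n\ge p(s)\log(2n)$ and $c\tau^\delta\ge K$. Then Proposition 1 applies, and $\tau^{1-\delta}\le c\tau/K$. So any judgment of error at most $\tau^{1-\delta}$ yields a trial run for every attainable score. By Observation 1, the one with the largest score outputs a solution for $x$. ∎

The exponent in Theorem 2 is best possible unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Suppose that reaching error $C\tau/2^{r}$ were complete, for a polynomial-time computable integer $0\le r=o(\log(nm))$. Deciding which of $2^{\lceil\log s\rceil}$ formulas of length at most $s$ are satisfiable is in $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log,wit}]$, by binary search on their number. Theorem 1(a) would then solve this problem with $o(\log s)$ queries, and Lemma 1 would apply.

### 3.2 Arbitrary Agendas

Dependencies do not change the complexity class, but they do change the number of queries. For $n=m$, they double it.

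**Theorem 3.** *For both rules on arbitrary agendas, error at most $m/2^q$ can be reached in polynomial time with $q$ witness queries. If $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$ and $2^{q(m)}\le m/2$, then no polynomial-time algorithm guarantees error at most $m/2^{q(m)+2}$ with $q(m)$ queries for all large $m$, even for two agents.*

*Proof.* For the upper bound, start the binary search from the judgment $J_1$ and the lower bound $0$.

For the lower bound, put $m=s$ and $K=2^{q(m)}$. Take formulas $\psi_1,\dots,\psi_K$ of length at most $s$, and rename their variables apart. Let $g=\lfloor m/(2K)\rfloor>m/(4K)$, and let $a,b$ be fresh variables. The agenda has $gK$ syntactic variants of $a$ and, for each $k$, $g$ variants of $a\wedge(b\vee\neg\psi_k)$. One agent accepts all these issues and the other rejects them all. Both judgments are consistent. We pad the agenda to $m$ issues with tautologies.

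Given a consistent judgment, declare $\psi_k$ satisfiable if $a$ is accepted and $a\wedge(b\vee\neg\psi_k)$ is rejected. Every such declaration is correct, and some consistent judgment declares all the satisfiable formulas. If $f$ formulas are left undeclared, the distances to the two agents are $g(K+f)$ and $g(K-f)$. So under either rule, a judgment of error less than $g$ declares exactly the satisfiable formulas. Now apply Lemma 1. ∎

## 4 Conclusion

Outcome determination for MaxEq remains $\mathsf{FP}^{\mathsf{NP}}[\mathsf{log,wit}]$-complete without logical dependencies and with polynomially large error. For independent issues and polynomially related $n$ and $m$, rounding a linear program and then performing binary search uses the optimal number of queries up to an additive constant, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.

We have not tried to bring the constants $c$ and $C$ close together. It would also be interesting to know where structured agendas, such as those that model rankings, lie between $\tau$ and $m$. The hardness of strategic manipulation, left open in [2], is not addressed here.

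## A Appendix

This appendix proves Proposition 1. Section A.1 states the two known results that we use, and Section A.2 contains the reduction.

### A.1 Preliminaries on PCPs and expanders

We need the PCP theorem in a form that preserves witnesses.

**Fact 1.** *There are a rational $\varepsilon\in(0,1]$ and a polynomial $p_0\ge1$ with the following property. Given a formula $\psi$ of length at most $s$ and $P\ge p_0(s)$ in unary, one can compute in polynomial time a list $\chi$ of exactly $P$ clauses of three literals each, with repetitions allowed. If $\psi$ is satisfiable, so is $\chi$. From any assignment falsifying at most $\varepsilon P$ clauses of $\chi$, one can compute a satisfying assignment of $\psi$ in polynomial time.*

This is a standard consequence of polynomial-time assignment testers [1, 6, 7]. Such a tester turns a circuit into a 3CNF formula over the circuit's inputs and auxiliary variables. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\eta$ from all accepted inputs, then every extension falsifies an $\Omega(\eta)$ fraction of the clauses. Apply the tester to a circuit accepting the encodings of satisfying assignments of $\psi$, under a code that efficiently corrects a constant fraction of errors [11]. Then repeat the clauses cyclically to reach length $P$, which at worst halves the falsified fraction.

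**Fact 2.** *Let $D=2^{18}$. For every power of four $M$, one can construct in time polynomial in $M$ a $D$-regular multigraph $G_M$ on $M$ vertices such that:*

- *(E1) at least $|X|$ edges leave any set $X$ of at most $M/2$ vertices;*
- *(E2) if no walk of length $d$ joins $X$ to $Y$, then $|X||Y|/M^2\le4^{-d}$.*

For $G_M$ we take the sixth power of the 8-regular Margulis–Gabber–Galil graph. By [10, Theorem 8.2], its nontrivial eigenvalues have absolute value at most $(5\sqrt2)^6<D/2$. Then (E1) follows from the spectral bound on edge expansion, and (E2) from the expander mixing lemma for the $d$-th power of $G_M$ [10].

### A.2 The reduction

We begin with a small family of sign vectors that detects every integer vector in proportion to its support.

**Lemma 2.** *Let $M$ be a power of four and $L\ge1$. There is a set $B\subseteq\{-1,+1\}^{LM}$ of size at most $M(2D)^L$, constructible in time polynomial in this bound, with the following property. For every $r\in\mathbb Z^{LM}$ with $v$ nonzero entries, some $\beta\in B$ satisfies*
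$$\beta\cdot r\ge \frac{v}{30\sqrt M}.$$

*Proof.* Let $h_1,\dots,h_M$ be the rows of the Sylvester–Hadamard matrix of order $M$. Let $B$ consist of all vectors $(\pm h_{i_1},\dots,\pm h_{i_L})$, where $i_1,\dots,i_L$ is a walk in $G_M$ and the signs are arbitrary. Split $r$ into blocks $r_1,\dots,r_L\in\mathbb Z^M$. It suffices to find a walk with $\sum_b|h_{i_b}\cdot r_b|\ge v/(30\sqrt M)$. We may assume that $v>0$.

*Step 1: many blocks have a common lower bound on their norm.* Let $v_1\ge\dots\ge v_L$ be the sorted support sizes of the blocks. Choose $k$ maximising $k\sqrt{v_k}$, and put $\theta=\sqrt{v_k}$. Then $v_j\le\min\{M,(k\theta/j)^2\}$ for all $j$, so
$$v\le\int_0^\infty\min\{M,(k\theta/x)^2\}\,dx=2k\theta\sqrt M.\tag{1}$$
Let $I$ be the set of positions of $k$ blocks with the largest supports. For $b\in I$, orthogonality and integrality give
$$\frac1M\sum_i(h_i\cdot r_b)^2=\|r_b\|_2^2\ge\theta^2.$$

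*Step 2: each such block has a set of good rows.* For each $b\in I$ there is an integer $j_b\ge1$ such that
$$S_b=\{i:|h_i\cdot r_b|\ge j_b\theta/3\}\quad\text{satisfies}\quad|S_b|\ge2^{-j_b}M.$$
Otherwise the mean square above would be at most $\frac{\theta^2}{9}\sum_{j\ge0}(2j+1)2^{-j}=\frac23\theta^2$.

*Step 3: we select well separated blocks.* Go through $I$ in order of nonincreasing $j_b$, and keep $b$ unless $|b-b'|\le2j_{b'}$ for some $b'$ already kept. Let $I'$ be the set of kept positions. Distinct $b,b'\in I'$ satisfy $|b-b'|>j_b+j_{b'}$. Every element of $I$ is within $2j_b$ of some $b\in I'$, so
$$k\le\sum_{b\in I'}(4j_b+1)\le5\sum_{b\in I'}j_b.\tag{2}$$

*Step 4: one walk visits all the selected sets.* For $b\in I'$, call $i\in S_b$ *reachable* if there is a walk $i_1,\dots,i_b=i$ with $i_a\in S_a$ for all $a\in I'$ with $a\le b$. We show by induction that at least half of $S_b$ is reachable. For the first $b\in I'$, all of it is.

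Let $b<b'$ be consecutive in $I'$. Let $X$ be the reachable part of $S_b$, and $Y$ the unreachable part of $S_{b'}$. No walk of length $b'-b\ge j_b+j_{b'}+1$ joins $X$ to $Y$. If $Y$ were more than half of $S_{b'}$, then (E2) would give
$$2^{-j_b-j_{b'}-2}<|X||Y|/M^2\le4^{-(j_b+j_{b'}+1)},$$
which is false. This completes the induction.

Hence some walk has $i_b\in S_b$ for all $b\in I'$. By (2) and (1),
$$\sum_b|h_{i_b}\cdot r_b|\ge\frac\theta3\sum_{b\in I'}j_b\ge\frac{k\theta}{15}\ge\frac v{30\sqrt M}.\qquad∎$$

*Proof of Proposition 1.* We first fix the parameters. Put
$$\gamma=\varepsilon/2^{36},\qquad c=\gamma/2^{33},\qquad p(s)=2^{60}p_0(s)^2.$$
Let $\kappa=\log(2n/\mu)\ge1$ and $L=\lceil\kappa/19\rceil\le\kappa$. Let $M$ be the largest power of four with $LM\le\mu/2^{58}$. It exists because $\mu\ge p(s)L$, and it satisfies $LM>\mu/2^{60}$. Since $2D=2^{19}$, we also have $(2D)^{L+2}\le2^{\kappa+57}=2^{58}n/\mu$. Therefore
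$$LM\le m,\qquad M(2D)^{L+2}\le n,\qquad\sqrt M\ge p_0(s),\qquad L\sqrt M\ge\tau/2^{33}.\tag{3}$$

Let $g=\lfloor\gamma L\sqrt M/K\rfloor$. From $K\le c\tau\le\gamma L\sqrt M$ we obtain
$$g\ge1\qquad\text{and}\qquad2g>c\tau/K.\tag{4}$$
Let $P$ be the largest multiple of $2g$ with $66KP\le LM$. As $2g\le LM/(66K)$, we have $P\ge2g$ and
$$P\ge\frac{LM}{132K}\ge\frac{\sqrt M}{132\gamma}\ge p_0(s).$$
Moreover $g/P\le132\gamma/\sqrt M$, and hence
$$\frac{64Dg}{\varepsilon P}\le\frac{64\cdot132}{2^{18}\sqrt M}\le\frac1{30\sqrt M}.\tag{5}$$

The construction has four stages.

**(i) From formulas to equations.** By Fact 1, turn each $\psi_k$ into a list $\chi_k$ of $P$ clauses, using disjoint variables for different $k$. All variables take values in $\{-1,+1\}$, and we read the literal $\neg x$ as $-x$. Introduce a *switch* $w_k$ for each $k$ and one *reference* variable $\rho$. For each clause $\ell_1\vee\ell_2\vee\ell_3$ in the list $\chi_k$, take fresh variables $a_1,a_2,a_3$ and form the *clause equation*
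$$\ell_1+\ell_2+\ell_3+w_k-a_1-a_2-a_3-\rho=0.$$
When $\rho=+1$, it can be solved for $a_1,a_2,a_3$ if and only if the clause is true or $w_k=+1$.

**(ii) Separating the occurrences.** We use the expander replacement of [16]. Replace each variable by a *cloud* of copies, whose size is the least power of four that is at least the variable's number of occurrences. Give each occurrence its own copy. There are $8KP$ occurrences, so the total number of copies is $V\le32KP$.

Place the graph of Fact 2 on each cloud, and add the *edge equation* $x-x'=0$ for each edge $xx'$ that is not a loop. Greedy edge colouring splits the edge equations into at most $2D-1$ classes. The clause equations form one more class. Within each class, no two equations share a copy. We write $e(z)$ for the left-hand side of an equation $e$ at $z\in\{-1,+1\}^V$.

Next, split each list $\chi_k$ into $T=P/(2g)$ groups of $2g$ clauses. For $1\le t\le T$, let $o_t(z)$ be the sum of all switch copies and reference copies in the equations of the $t$-th groups of the $K$ lists. Different forms $o_t$ use disjoint sets of copies. If $z$ is constant on every cloud, with $\rho=+1$ and $W=\{k:w_k=+1\}$, then
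$$o_t(z)=4g|W|\qquad\text{for every }t.\tag{6}$$

**(iii) Issues and tests.** The issues are distinct propositional variables, and they come in *twin pairs*. There is one pair for each of the $V$ copies. A judgment $J$ thus determines vectors $y,y'\in\{-1,+1\}^V$, given by the first and the second twins. There are $2gK$ further pairs, and $\lambda$ denotes the sum of the values of these $4gK$ issues. We call all of these issues the *core*. Their number is
$$m_0=2V+4gK\le66KP\le LM\le m.$$

The *residuals* of $J$ are the vector $y-y'$ and, for each class $E$ of equations, the vector $(e(y)+e(y'))_{e\in E}$. There are at most $2D+1$ residuals, and we pad each with zeros to length $LM$. With $B$ as in Lemma 2, we define two kinds of linear forms in $J$:

- the *counting tests* $o_t(y)+o_t(y')-\lambda$, for $1\le t\le T$;
- the *checking tests* $\lambda+\beta\cdot r$, for each $\beta\in B$ and each residual $r$.

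Since the equations in a class are disjoint, every test has the form $\alpha\cdot J$ with $\alpha\in\{-1,0,+1\}^{m_0}$. Moreover, the zero entries of $\alpha$ form a union of twin pairs.

**(iv) The agents.** For each test $\alpha$, let $\alpha^\sharp$ equal $(+1,-1)$ on every twin pair where $\alpha$ vanishes, and $0$ elsewhere. Add four agents, with the judgments $\pm\alpha\pm\alpha^\sharp\in\{-1,+1\}^{m_0}$. Since $T\le LM\le M(2D)^L$, the number of agents is at most
$$4(2D+2)M(2D)^L\le M(2D)^{L+2}\le n.$$
Duplicate agents until there are $n$, and add $m-m_0$ independent issues that every agent accepts. By (3), the whole construction takes polynomial time.

We now analyse the profile. Taking inner products over the core, define
$$\Delta(J)=\max_\alpha\big(|\alpha\cdot J|+|\alpha^\sharp\cdot J|\big).$$
On the core, the largest and smallest distances from $J$ to an agent are $(m_0\pm\Delta(J))/2$. So the MaxEq cost of $J$ is $\Delta(J)$. Its MaxHam cost is $(m_0+\Delta(J))/2$ plus the number of issues outside the core that it rejects. Under either rule,
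$$\operatorname{error}(J)\ge\tfrac12\big(\Delta(J)-\min\Delta\big).\tag{7}$$
Let $u$ be the number of unsatisfiable formulas among $\psi_1,\dots,\psi_K$.

**Claim 1.** *Some judgment $J$ has $\Delta(J)=4gu$.*

*Proof of Claim 1.* Set $\rho=+1$, and set $w_k=+1$ exactly when $\psi_k$ is unsatisfiable. Satisfy all the other lists $\chi_k$, and solve the clause equations. Give every copy the value of its variable, and let both $y$ and $y'$ be the resulting vector. All residuals vanish.

Set $g(K+u)$ of the further pairs to $(+1,+1)$ and the other $g(K-u)$ to $(-1,-1)$, so that $\lambda=4gu$. Every checking test has value $4gu$. By (6), every counting test has value $8gu-4gu=4gu$. All twins agree, so $\alpha^\sharp\cdot J=0$ for every $\alpha$. ∎

We decode an arbitrary judgment $J$ as follows. Let $z$ give all copies in each cloud the majority value of $y$ on that cloud, breaking ties arbitrarily. If $z$ sets $\rho$ to $-1$, negate both $J$ and $z$, which does not change $\Delta(J)$. For each $k$, apply the decoder of Fact 1 to the assignment that $z$ gives to $\chi_k$, and check whether the result satisfies $\psi_k$. Let $f$ be the number of indices $k$ for which this fails. Then $f\ge u$, with equality exactly when every satisfiable formula receives a satisfying assignment.

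**Claim 2.** *Every judgment $J$ has $\Delta(J)\ge4gf$.*

*Proof of Claim 2.* Let $v$ be the largest number of nonzero entries in a residual of $J$. By Lemma 2, some checking test has value at least
$$\lambda+\frac v{30\sqrt M}.\tag{8}$$

The vectors $y$ and $y'$ differ in at most $v$ positions. If $y$ violates an equation $e$, then either $e(y)+e(y')\ne0$, or $e$ contains a position where $y$ and $y'$ differ. Hence $y$ violates at most $2v$ equations in each class, and at most $(4D-2)v$ edge equations in total. By (E1), applied to the minority in each cloud, $z$ differs from $y$ in at most $(4D-2)v$ positions. Consequently, $z$ differs from each of $y$ and $y'$ in at most $4Dv$ positions. Since the clause equations are disjoint, $z$ violates at most $2v+(4D-2)v=4Dv$ of them.

Let $W$ be the set of indices $k$ for which $z$ sets $w_k=+1$. If decoding fails for some $k\notin W$, then $z$ falsifies more than $\varepsilon P$ clauses of $\chi_k$, and it violates the equation of each of them. Thus
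$$f\le|W|+\frac{4Dv}{\varepsilon P}.\tag{9}$$

Changing one copy changes $\sum_to_t$ by at most 2. So (6) gives
$$\sum_{t=1}^T\big(o_t(y)+o_t(y')\big)\ge8gT|W|-16Dv.$$
Divide by $T=P/(2g)$, and then use (9), $\varepsilon\le1$ and (5). For some $t$ we obtain
$$o_t(y)+o_t(y')\ \ge\ 8g|W|-\frac{32Dgv}P\ \ge\ 8gf-\frac{64Dgv}{\varepsilon P}\ \ge\ 8gf-\frac v{30\sqrt M}.$$
The counting test for this $t$ and the checking test in (8) therefore sum to at least $8gf$. One of them has value at least $4gf$. ∎

By (7) and the two claims, every judgment has error at least $2g(f-u)$. If its error is at most $c\tau/K$, then (4) forces $f=u$. The decoder then returns a satisfying assignment for every satisfiable $\psi_k$, which proves the proposition. ∎
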